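\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dpool}{\delta_{\mathrm{pool}}}
\newcommand{\epool}{\veps_{\mathrm{pool}}}
\newcommand{\erun}{\veps_{\mathrm{run}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Auditing Compositions Using Pooled Histograms:\\ The Price Is a Poisson Number of Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A white-box privacy audit can pool the canary scores of all $T$ training steps into one pair of histograms and compose the resulting privacy loss distribution $T$ times. We ask what this estimate says about the true privacy of the run when the steps are independent but not identically distributed. It is not a lower bound, and we determine how far it can overshoot. Our main theorem states that the pooled composition is a post-processing of $2+\mathrm{Poisson}(\kappa)$ independent copies of the true run, where $\kappa$ is a universal constant. Both terms are needed: any number of copies with this property is at least two and stochastically dominates $\mathrm{Poisson}(1)$. It follows that, allowing a constant factor in $\delta$, pooling inflates $\veps$ in the worst case by the factor $(1+o(1))\log(1/\delta)/\log\log(1/\delta)$, however large $T$ is. No correction computed from the pooled distributions can avoid this loss. The theorem extends recent homogenization inequalities for product measures to the whole privacy profile and to every $f$-divergence, including those for which no multiplicative inequality holds.
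\end{abstract}

\section{Introduction}

A privacy audit tries to find lower bounds for the parameters of differential privacy (DP) \citep{dwork2006} by observing a mechanism. For DP-SGD \citep{abadi2016}, a white-box auditor inserts a canary gradient and records a score at every training step. The auditor then has to turn observations of single steps into a statement about the whole run. \citet{nasr2023} do this by fitting the noise level of a Gaussian step and passing it to a privacy accountant.

\citet{koskela2024} propose a heuristic that needs no parametric model. They estimate the score distributions with and without the canary by two histograms, form the privacy loss distribution (PLD) of this pair, and convolve it with itself. To fill the histograms, they concatenate the scores of all steps. Their experiment uses the same noise level and sampling ratio at each step, and the estimate matches the true privacy profile closely. Empirical PLDs are also composed in the auditing framework of \citet{cebere2026}.

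Consider now an auditor who really knows nothing about the implementation. The noise may follow a schedule, the batches may be taken in a fixed order, or a bug may affect only the first step. The steps then differ, and the concatenated scores describe their average. Composing this average $T$ times amounts to drawing $T$ steps of the run with replacement. Does this still give a lower bound for the privacy loss? If not, can the error grow with the length of the run?

The closest earlier results concern a single divergence at a time. \citet{kontorovich2026a,kontorovich2026b} proved that replacing the factors of two product measures by their averages, an operation called homogenization, multiplies the total variation (TV) distance by at most a universal constant. \citet{kontorovich2026c} studies such constants for other $f$-divergences and shows that there is none for $\chi^2$. Inequalities of this form cannot answer the auditor's question. At any $\veps>0$, the true $\delta(\veps)$ can be zero while the pooled one is positive. We instead compare the pooled composition with several independent runs. This gives one inequality that holds for all divergences at once.

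Section~\ref{sec:background} fixes the notation and Section~\ref{sec:difficulties} gives two examples in which pooling overstates the privacy loss. The main theorem is in Section~\ref{sec:main} and its consequences for $\veps$ are in Section~\ref{sec:inflation}. Section~\ref{sec:relation} compares it with the literature on homogenization. The longer proofs are in the appendices.

We prove the following results.
\begin{itemize}
\item The pooled composition can be simulated from $2+\Poi(\kappa)$ independent runs, for any number of steps and any score distributions (Theorem~\ref{thm:main}). The shift $2$ is optimal, and the Poisson term is optimal up to its mean (Theorem~\ref{thm:lower}).
\item The worst-case inflation of $\veps$ is asymptotic to $\log(1/\delta)/\log\log(1/\delta)$, with leading constant one (Theorem~\ref{thm:inflation}). Every sound use of the pooled distributions loses this factor on some run (Corollary~\ref{cor:correction}).
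\item For R\'enyi DP and pure DP we give bounds without unspecified constants (Lemma~\ref{lem:renyi}). They show that pooling is nearly harmless in R\'enyi DP when every single step leaks little.
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Differential Privacy}

Let $P$ and $Q$ be distributions with densities $p$ and $q$ with respect to a common measure. We write $Pg=\int g\dd P$, and $P^k$ for the $k$-fold product. A \emph{test} is a measurable function $\psi$ with values in $[0,1]$. For $\alpha>0$, the hockey-stick divergence is
\[
H_\alpha(P\|Q)=\int[p-\alpha q]_+=\max_\psi\,(P\psi-\alpha Q\psi)=1-\int\min\{p,\alpha q\}.
\]
In particular $H_1=\TV$, and
\begin{equation}\label{eq:swap}
H_\alpha(P\|Q)=1-\alpha+\alpha H_{1/\alpha}(Q\|P).
\end{equation}
The privacy loss is $\ell=\log(p/q)$, with $\ell=0$ where $p=q=0$. Its law under $P$ is the PLD, a distribution on $(-\infty,\infty]$. We have
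\[
H_{\ee^\veps}(P\|Q)=P\phi_\veps(\ell),\qquad \phi_\veps(x)=[1-\ee^{\veps-x}]_+,
\]
and $\phi_\veps$ is nonnegative and nondecreasing.

We call the pair $(P,Q)$ \emph{$(\veps,\delta)$-DP} if both $H_{\ee^\veps}(P\|Q)$ and $H_{\ee^\veps}(Q\|P)$ are at most $\delta$. By the basic composition theorem, $(P^k,Q^k)$ is then $(k\veps,k\delta)$-DP (see, e.g., \citealp{kairouz2015}).

\subsection{Post-Processing and Comparison of Pairs}

A pair $(P',Q')$ is a \emph{post-processing} of $(P,Q)$ if a single Markov kernel maps $P$ to $P'$ and $Q$ to $Q'$. Post-processing cannot increase any $f$-divergence. Conversely, on standard Borel spaces, if $H_\alpha(P'\|Q')\le H_\alpha(P\|Q)$ for all $\alpha>0$, then $(P',Q')$ is a post-processing of $(P,Q)$. This is Blackwell's theorem for two hypotheses \citep{blackwell1953}; see \citet{dong2022} for its formulation with trade-off functions.

\subsection{Pooled Histograms}

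A \emph{run} consists of $T$ independent steps. The score of step $t$ has law $P_t$ with the canary and $Q_t$ without it. These are arbitrary distributions on the real line, or on any standard Borel space. The run and its pooled pair are
\[
\bP=\bigotimes_{t=1}^TP_t,\quad \bQ=\bigotimes_{t=1}^TQ_t,\qquad
\bar P=\frac1T\sum_{t=1}^TP_t,\quad \bar Q=\frac1T\sum_{t=1}^TQ_t .
\]
We compare the profile of $k$ independent runs with that of the \emph{pooled composition} $(\bar P^T,\bar Q^T)$:
\[
\delta_k(\veps)=H_{\ee^\veps}(\bP^k\|\bQ^k),\qquad \dpool(\veps)=H_{\ee^\veps}(\bar P^T\|\bar Q^T).
\]
Note that $\delta_k(\veps)$ is nondecreasing in $k$. We let $\erun(\delta)$ and $\epool(\delta)$ be the smallest $\veps\ge0$ for which $(\bP,\bQ)$ and $(\bar P^T,\bar Q^T)$, respectively, are $(\veps,\delta)$-DP, or $\infty$ if there is none.

If $P_t$ and $Q_t$ are the laws of the binned scores, then the histograms of the concatenated scores converge to $\bar P$ and $\bar Q$ as the number of observed runs grows. The heuristic of \citet{koskela2024}, with $T$ compositions, then converges to the profile of the pooled composition. We study this limit, so the errors described below cannot be removed by collecting more data.

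\section{Difficulties in Auditing with Pooled Histograms}\label{sec:difficulties}

\subsection{Example: One Informative Step}\label{sec:rr}

Let step $1$ be randomized response with parameter $\veps_0>0$. That is, its score lies in $\{-1,1\}$, and $P_1(1)=Q_1(-1)=a$, where $a=\ee^{\veps_0}/(1+\ee^{\veps_0})$. Let all other steps output $0$. This run is $(\veps_0,0)$-DP.

In the pooled composition, the informative step occurs a $\mathrm{Bin}(T,1/T)$ number of times. For $1\le k\le T$, consider the event that $k$ scores equal $1$ and the rest equal $0$. On this event the privacy loss is $k\veps_0$. Its probability under $\bar P^T$ is
\begin{equation}\label{eq:wk}
w_k=\binom Tk\Big(\frac aT\Big)^k\Big(1-\frac1T\Big)^{T-k}\ge \ee^{-1}(2k)^{-k},
\end{equation}
where we used $\binom Tk\ge(T/k)^k$ and $a\ge1/2$. Hence $\dpool(\veps_0)>0=\delta_1(\veps_0)$ whenever $T\ge2$.

The effect is large at ordinary parameter values. For $\veps_0=1$ and $T=1000$ we have $w_6>7.6\cdot10^{-5}$ and $w_7>7.9\cdot10^{-6}$, so
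\[
\dpool(5.9)\ge w_6(1-\ee^{-0.1})+w_7(1-\ee^{-1.1})>1.2\cdot10^{-5}.
\]
A run that is $(1,0)$-DP is thus reported to have $\veps>5.9$ at $\delta=10^{-5}$.

\subsection{Example: Batches in a Fixed Order}

Suppose that the canary takes part in a fixed set of $\rho T$ steps, where $0<\rho<1$. In those steps $P_t=\mathcal N(1,\sigma^2)$, and all other $P_t$ and all $Q_t$ equal $\mathcal N(0,\sigma^2)$. Then $\bar P=\rho\,\mathcal N(1,\sigma^2)+(1-\rho)\,\mathcal N(0,\sigma^2)$. The pooled pair is exactly that of the Poisson subsampled Gaussian mechanism. \citet{chua2024} observed that Poisson subsampling is less private than a fixed order at large $\veps$, so pooling can overstate the privacy loss of a correct implementation.

To quantify this, let $G_\mu(\veps)=H_{\ee^\veps}(\mathcal N(\mu,1)\|\mathcal N(0,1))$. The solution of $G_\mu(\veps)=\delta$ is asymptotic to $\mu\sqrt{2\log(1/\delta)}$ as $\delta\to0$. The run has profile $G_{\sqrt{\rho T}/\sigma}$. The pooled composition is a post-processing of $T$ Gaussian steps, so its profile in either direction is at most $G_{\sqrt T/\sigma}$. Also $\bar P^T\ge\rho^T\mathcal N(1,\sigma^2)^T$, which gives $\dpool(\veps)\ge\rho^TG_{\sqrt T/\sigma}(\veps+T\log(1/\rho))$. Therefore $\epool(\delta)/\erun(\delta)\to\rho^{-1/2}$ as $\delta\to0$.

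\section{Bounding the Pooled Profile Using Independent Runs}\label{sec:main}

\subsection{Main Result}

There is a direct way to simulate the pooled composition. Draw $T$ step indices with replacement, and repeat the run as many times as the most frequent index occurs. This takes about $\log T/\log\log T$ runs. Our main result removes the dependence on $T$.

\begin{thm}\label{thm:main}
There is a universal constant $\kappa$ with the following property. Let $N=2+\Poi(\kappa)$. Then, for every $T$, every run with $T$ steps and every $\veps\in\mathbb R$,
\begin{equation}\label{eq:main}
\dpool(\veps)\le\E\,\delta_N(\veps).
\end{equation}
Equivalently, the pooled composition is a post-processing of the pair obtained by drawing $N$ and releasing the scores of $N$ independent runs.
\end{thm}

The two formulations are equivalent by Blackwell's theorem, since the profile of the latter pair is $\E\,\delta_N$. The form of $N$ cannot be improved.

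\begin{thm}\label{thm:lower}
Let $N$ be any random nonnegative integer for which \eqref{eq:main} holds for all runs and all $\veps$. Then $\Pr(N\ge2)=1$, and $\Pr(N\ge k)\ge\Pr(\Poi(1)\ge k)$ for every $k$.
\end{thm}

In particular, no fixed number of runs suffices. The lightest possible tail is $\Pr(N\ge k)=\ee^{-(1+o(1))k\log k}$, and Theorem~\ref{thm:main} attains it.

The rest of this section gives the proof of Theorem~\ref{thm:main}. We attach a scale $\beta$ to the run and split the privacy losses of the steps at $\beta$. One run can reproduce one loss above $\beta$, and one run can also supply a loss of exactly $\beta$. We show that the pooled composition needs $k$ such contributions with probability at most $C^k/k!$. This proves \eqref{eq:main} up to a constant factor, which we then remove.

\subsection{The Scale of a Run}

Let $\ell_t$ be the privacy loss of step $t$, and let $\Lambda$ be the sum of the $T$ PLDs of the steps. It is a measure of total mass $T$ on $(-\infty,\infty]$.

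The first lemma extracts one large loss from a run without diminishing it. Reporting the first step with a large loss would not do, because the absence of earlier large losses is evidence for $\bQ$.

\begin{lem}\label{lem:select}
Let $0\le\tau<\infty$ and $0<\theta\le1$ satisfy $\theta\Lambda((\tau,\infty])\le1/3$. There is a post-processing of the run that either reports nothing or reports a step and its score $(t,x)$ with $\ell_t(x)>\tau$. On this set the report has sub-density $\theta u_tp_t(x)$ under $\bP$ and $\theta v_tq_t(x)$ under $\bQ$, where $u_t\ge v_t\ge1/4$ are constants.
\end{lem}

Define the \emph{scale} $\beta\in[0,\infty]$ of the run by
\begin{equation}\label{eq:beta}
\ee^{-\beta}=12\min\{\bQ\psi:\ \psi\text{ is a test with }\bP\psi=1/12\}.
\end{equation}
The minimum is attained by a Neyman--Pearson test $\psi_*$. If $0<\beta<\infty$, we also define the clipped and normalized losses
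\[
b=\min\{\beta,1\},\qquad h_t=\beta^{-1}\max\{-b,\min\{\ell_t,\beta\}\}\in[-1,1].
\]

\begin{lem}\label{lem:scale}
We have $\TV(\bP,\bQ)\le2\beta$. There is a universal constant $A$ such that, if $0<\beta<\infty$, then
\[
\Lambda((\beta,\infty])<\frac13,\qquad \sum_tP_th_t\le A,\qquad\sum_tP_th_t^2\le A.
\]
\end{lem}

\subsection{Comparison up to a Constant Factor}

The two lemmas give the central estimate.

\begin{lem}\label{lem:compare}
There is a universal constant $\lambda$ such that, for every run and every $\veps\ge0$,
\[
\dpool(\veps)\le12\sum_{k\ge0}\frac{\lambda^k}{k!}\,\delta_{k+1}(\veps)=12\,\ee^\lambda\,\E\,\delta_{1+\Poi(\lambda)}(\veps).
\]
\end{lem}

\subsection{Removing the Constant Factor}

A profile that is bounded away from one can be amplified by taking independent copies.

\begin{lem}\label{lem:amplify}
For every $C>1$ there is an integer $m$ such that, for every pair $(P,Q)$ and every $\alpha\ge1$,
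\[
H_\alpha(P^m\|Q^m)\ge\min\{C\,H_\alpha(P\|Q),\,31/32\}.
\]
\end{lem}

When the pooled profile is close to one, we compare the complements. This is where the shift $2$ comes from.

\begin{lem}\label{lem:overlap}
Let $\veps\ge0$ and $w=1-\dpool(\veps)$. Then $1-\delta_k(\veps)\le(2\sqrt w)^k$ for every $k\ge2$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:swap}, the case $\veps<0$ follows from the case $\veps>0$ for the run with $P_t$ and $Q_t$ exchanged. So let $\veps\ge0$; we omit it from the notation. Take $m$ from Lemma~\ref{lem:amplify} with $C=24\ee^\lambda$. Choose $\kappa'\ge3$ with $\Pr(\Poi(\kappa')\ge m)\ge30/31$, and set $\kappa=m\lambda+\kappa'$.

Suppose first that $\dpool\le15/16$. Apply Lemma~\ref{lem:amplify} to the pair that releases $1+\Poi(\lambda)$ runs. Together, $m$ copies of this pair release $m+\Poi(m\lambda)$ runs. By Lemma~\ref{lem:compare},
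\[
\E\,\delta_{m+\Poi(m\lambda)}\ge\min\{2\dpool,\,31/32\}\ge\tfrac{31}{30}\,\dpool .
\]
Write $N$ as $2$ plus independent $\Poi(m\lambda)$ and $\Poi(\kappa')$ variables. The second of these is at least $m$ with probability at least $30/31$. Since $\delta_k$ is nondecreasing in $k$, we get $\E\,\delta_N\ge\dpool$.

Suppose next that $w=1-\dpool<1/16$. Then $2\sqrt w\le1/2$, and Lemma~\ref{lem:overlap} gives
\[
1-\E\,\delta_N\le4w\,\E\,2^{-(N-2)}=4w\,\ee^{-\kappa/2}\le w.\qedhere
\]
\end{proof}

\section{Worst-Case Inflation of $\veps$}\label{sec:inflation}

\subsection{The Sharp Factor}

Let $N$ be as in Theorem~\ref{thm:main}. For $0<\delta<1$, put $L=\log(1/\delta)$, and let $K_\delta$ be the smallest integer $K$ with $\Pr(N>K)\le\delta$.

\begin{thm}\label{thm:inflation}
Every run satisfies
\begin{equation}\label{eq:inflation}
\epool\big((\kappa+3)\delta\big)\le K_\delta\,\erun(\delta).
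\end{equation}
Moreover, for every fixed $C\ge\kappa+3$, as $\delta\to0$,
\[
\sup\frac{\epool(C\delta)}{\erun(\delta)}=(1+o(1))\,\frac{\log(1/\delta)}{\log\log(1/\delta)},
\]
where the supremum is over all $T$ and all runs with $0<\erun(\delta)<\infty$. For any fixed $C>0$ and $\veps_0>0$, the run of Section~\ref{sec:rr} with any $T\ge L/\log L$ has $\epool(C\delta)\ge(1-o(1))\,\veps_0L/\log L$.
\end{thm}

\begin{proof}
Suppose that the run is $(\veps,\delta)$-DP. Basic composition gives $\delta_k(K_\delta\veps)\le k\delta$ for $k\le K_\delta$. By Theorem~\ref{thm:main},
\[
\dpool(K_\delta\veps)\le\delta\,\E N+\Pr(N>K_\delta)\le(\kappa+3)\delta .
\]
The same holds with the two hypotheses exchanged, which proves \eqref{eq:inflation}. From $\Pr(\Poi(\kappa)\ge k)\le(\ee\kappa/k)^k$ we get $K_\delta\le(1+o(1))L/\log L$.

For the lower bound, fix $0<\eta<1$ and let $k=\lfloor(1-\eta)L/\log L\rfloor$. For the run of Section~\ref{sec:rr}, \eqref{eq:wk} gives
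\[
\dpool\big((k-1)\veps_0\big)\ge(1-\ee^{-\veps_0})\,\ee^{-1}(2k)^{-k}=\delta^{1-\eta+o(1)}.
\]
This exceeds $C\delta$ for small $\delta$. Then $\epool(C\delta)\ge(k-1)\veps_0$, while $0<\erun(\delta)\le\veps_0$. Let $\eta\to0$.
\end{proof}

Some factor in front of $\delta$ is necessary in \eqref{eq:inflation}. Pooling can increase the TV distance \citep{kontorovich2026a}, so $\erun(\delta)=0<\epool(\delta)$ is possible.

\subsection{Correcting the Estimate}

One might hope to use the pooled pair in a better way than by composing it. Call a rule $\hat\veps(\bar P,\bar Q,T,\delta)$ \emph{sound} if its value is at most $\erun(\delta)$ for every run.

\begin{cor}\label{cor:correction}
The rule $\hat\veps=\epool((\kappa+3)\delta)/K_\delta$ is sound. Conversely, fix $C>0$. As $\delta\to0$, there are runs with identically distributed steps on which every sound rule satisfies
\[
\hat\veps\le(1+o(1))\,\frac{\log L}{L}\,\erun(C\delta).
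\]
\end{cor}

\begin{proof}
The first claim is \eqref{eq:inflation}. For the second, let $(\bar P,\bar Q)$ be the pooled pair of the run of Section~\ref{sec:rr}, with $\veps_0=1$ and $T\ge L/\log L$. A sound rule returns at most $1$ on this pair. The run in which every step equals $(\bar P,\bar Q)$ has the same pooled pair. For that run $\erun=\epool$, and Theorem~\ref{thm:inflation} gives $\erun(C\delta)\ge(1-o(1))L/\log L$.
\end{proof}

The loss comes from discarding the step index. An auditor who composes a separate pair of histograms for each step obtains $\delta_1(\veps)$ in the limit.

\subsection{Explicit Bounds for R\'enyi DP and Pure DP}

The constant $\kappa$ given by our proof is far too large for numerical use. Under moment assumptions, elementary arguments give explicit bounds. For $\gamma>1$, let $D_\gamma(P\|Q)=(\gamma-1)^{-1}\log P\ee^{(\gamma-1)\ell}$ be the R\'enyi divergence.

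\begin{lem}\label{lem:renyi}
\emph{(a)} If $\eta=(\gamma-1)\max_tD_\gamma(P_t\|Q_t)$ is positive and finite, then
\[
D_\gamma(\bar P^T\|\bar Q^T)\le\frac{\ee^\eta-1}{\eta}\,D_\gamma(\bP\|\bQ).
\]
The factor is the best possible for every $\eta$.

\emph{(b)} If the run is $(\veps,0)$-DP with $\veps>0$, then $\dpool(K\veps)\le\ee^{K-1}K^{-K}$ for every $K>1$.
\end{lem}

The factor in (a) tends to one as $\eta\to0$. So when every step has a small R\'enyi divergence, the pooled R\'enyi divergence is almost a lower bound for the true one, even if the steps differ.

\subsubsection*{Numerical Example}

With $K=9$, part (b) gives $\dpool(9\veps)<7.7\cdot10^{-6}$. Combine this with Section~\ref{sec:rr}. Over all $(1,0)$-DP runs of any length, the largest $\veps$ that pooling can report at $\delta=10^{-5}$ lies between $5.9$ and $9$.

\section{Relation to Existing Work on Homogenization}\label{sec:relation}

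Since Theorem~\ref{thm:main} provides a post-processing, it applies to all $f$-divergences.

\begin{cor}\label{cor:fdiv}
For every convex $f$ with $f(1)=0$ and every run,
\[
D_f(\bar P^T\|\bar Q^T)\le\E\,D_f(\bP^N\|\bQ^N),\qquad N=2+\Poi(\kappa).
\]
\end{cor}

\begin{proof}
The right-hand side is the $f$-divergence of the pair that releases $N$ runs. Apply the data processing inequality.
\end{proof}

The TV distance is subadditive over products, so the corollary gives
\[
\TV(\bar P^T,\bar Q^T)\le(\kappa+2)\,\TV(\bP,\bQ).
\]
This is the theorem of \citet{kontorovich2026b}, whose constant $6.7129$ is much smaller than ours.

More generally, suppose that $D_f(P^2\|Q^2)\le B\,D_f(P\|Q)$ for all pairs. Then the corollary gives a multiplicative inequality with the finite constant $\E\,B^{\lceil\log_2N\rceil}$. Deriving a constant for all $T$ from a condition on two factors is the local-to-global principle of \citet{kontorovich2026c}, and we claim no novelty for that conclusion. What Theorem~\ref{thm:main} adds is a single comparison from which such inequalities follow. It remains valid for $\chi^2$ and for $H_\alpha$ with $\alpha>1$, where no multiplicative constant exists.

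\citet{mu2021} show that, generically, larger R\'enyi divergences imply Blackwell dominance once both pairs are repeated many times. Our comparison involves only one copy of the pooled composition. Also, by the sharpness in Lemma~\ref{lem:renyi}(a), no fixed number of runs dominates it in R\'enyi divergence.

Several ingredients of the proof have earlier sources. Labelling a pooled score by its step, and comparing Hellinger affinities by the inequality of arithmetic and geometric means, both appear in \citet{kontorovich2026b}. The case of small $\beta$ in Lemma~\ref{lem:scale} is a form of the lower bound for the TV distance between products in \citet{avital2026}; we include a direct proof. Lemma~\ref{lem:overlap} extends Le Cam's inequality between the Hellinger affinity and the testing error to $\veps>0$. Splitting a sum into large and small terms and comparing it with a Poisson sum is classical. It underlies the constant of order $p/\log p$ in Rosenthal's inequality \citep{johnson1985} and the norm comparisons of \citet{astashkin2005}. Those results lose a constant factor in the size of the sum. To obtain a post-processing we can afford no such factor, which is the reason for Lemmas~\ref{lem:select} and~\ref{lem:amplify}.

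\section{Conclusions}

Composing pooled histograms can overstate the privacy loss, but by an amount that does not grow with the number of steps. The pooled composition reveals no more than two runs plus a Poisson number of further runs. This determines the worst-case inflation of $\veps$ to first order.

The results have three limitations. First, we have not found the smallest admissible $\kappa$, and we do not know whether $\kappa=1$ works. Second, we have treated the limiting histograms and not their sampling error. Third, the steps must be independent. If all steps repeat the same random score, then the run reveals one observation while the pooled composition reveals $T$, so no bound independent of $T$ holds for arbitrary dependent steps.

\begin{thebibliography}{99}

\bibitem[Abadi et~al.(2016)]{abadi2016}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar and L.~Zhang. Deep learning with differential privacy. In \emph{ACM CCS}, 2016.

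\bibitem[Astashkin and Sukochev(2005)]{astashkin2005}
S.~V. Astashkin and F.~A. Sukochev. Series of independent random variables in rearrangement invariant spaces: an operator approach. \emph{Israel Journal of Mathematics}, 145, 2005.

\bibitem[Avital et~al.(2026)]{avital2026}
A.~Avital, A.~Kontorovich, R.~Vershynin and G.~Zou. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049, 2026.

\bibitem[Blackwell(1953)]{blackwell1953}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 1953.

\bibitem[Cebere et~al.(2026)]{cebere2026}
T.~Cebere, D.~Erb, D.~Desfontaines, A.~Bellet and J.~Fitzsimons. Privacy in theory, bugs in practice: grey-box auditing of differential privacy libraries. arXiv:2602.17454, 2026.

\bibitem[Chua et~al.(2024)]{chua2024}
L.~Chua, B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, A.~Sinha and C.~Zhang. How private are DP-SGD implementations? In \emph{ICML}, 2024.

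\bibitem[Dong et~al.(2022)]{dong2022}
J.~Dong, A.~Roth and W.~J. Su. Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B}, 84, 2022.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Johnson et~al.(1985)]{johnson1985}
W.~B. Johnson, G.~Schechtman and J.~Zinn. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. \emph{Annals of Probability}, 13, 1985.

\bibitem[Kairouz et~al.(2015)]{kairouz2015}
P.~Kairouz, S.~Oh and P.~Viswanath. The composition theorem for differential privacy. In \emph{ICML}, 2015.

\bibitem[Kontorovich(2026a)]{kontorovich2026a}
A.~Kontorovich. TV homogenization inequalities. arXiv:2601.04079, 2026.

\bibitem[Kontorovich(2026b)]{kontorovich2026b}
A.~Kontorovich. A homogenization principle for total variation. arXiv:2604.03882, 2026.

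\bibitem[Kontorovich(2026c)]{kontorovich2026c}
A.~Kontorovich. A local-to-global principle for $f$-divergence homogenization. arXiv:2610.31164, 2026.

\bibitem[Koskela and Mohammadi(2024)]{koskela2024}
A.~Koskela and J.~Mohammadi. Auditing differential privacy guarantees using density estimation. arXiv:2406.04827, 2024.

\bibitem[Mu et~al.(2021)]{mu2021}
X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica}, 89, 2021.

\bibitem[Nasr et~al.(2023)]{nasr2023}
M.~Nasr, J.~Hayes, T.~Steinke, B.~Balle, F.~Tram\`er, M.~Jagielski, N.~Carlini and A.~Terzis. Tight auditing of differentially private machine learning. In \emph{USENIX Security}, 2023.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:select}}

Mark each step whose loss exceeds $\tau$ with probability $\theta$, independently. If exactly one step is marked, report it with probability $1/4$. If exactly two are marked, report one of them chosen uniformly. Otherwise report nothing.

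Step $t$ is marked with probability $r_t=\theta P_t(\ell_t>\tau)$ under $\bP$ and $r_t'=\theta Q_t(\ell_t>\tau)$ under $\bQ$. Since $\tau\ge0$, we have $r_t'\le r_t$. By assumption, $\sum_tr_t\le1/3$.

For a vector $y$ of probabilities, let $n(y)$ be a sum of independent Bernoulli variables with these means, and put
\[
W(y)=\tfrac14\Pr(n(y)=0)+\tfrac12\Pr(n(y)=1).
\]
The steps are independent, so the report has the stated sub-densities with $u_t=W((r_j)_{j\ne t})$ and $v_t=W((r'_j)_{j\ne t})$. As $W(0)=1/4$, it remains to show that $W$ is nondecreasing in each coordinate on the set $\sum_jy_j\le1/3$.

Let $n'$ be the sum with the $j$th variable left out. Then
\[
\frac{\partial W}{\partial y_j}=\tfrac14\Pr(n'=0)-\tfrac12\Pr(n'=1).
\]
This is nonnegative, because
\[
\frac{\Pr(n'=1)}{\Pr(n'=0)}=\sum_{i\ne j}\frac{y_i}{1-y_i}\le\frac32\cdot\frac13=\frac12 .\tag*{\qed}
\]

\section{Proof of Lemma~\ref{lem:scale}}

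\paragraph{Consequences of the definition.}
Scaling a test down to power $1/12$ shows that
\begin{equation}\label{eq:notest}
\bP\psi\ge1/12\quad\Longrightarrow\quad\bQ\psi\ge\ee^{-\beta}\,\bP\psi .
\end{equation}
Apply this to $(1+11\psi)/12$ for an arbitrary test $\psi$. We get $\frac{11}{12}(\bP\psi-\bQ\psi)\le1-\ee^{-\beta}$, and hence $\TV(\bP,\bQ)\le2\beta$.

Now let $0<\beta<\infty$. Applying \eqref{eq:notest} to the event that the density of $\bP$ exceeds $\ee^\beta$ times that of $\bQ$ gives
\begin{equation}\label{eq:quantile}
\bP\Big(\sum\nolimits_t\ell_t>\beta\Big)<1/12 .
\end{equation}

Suppose that $\Lambda((\beta,\infty])\ge1/3$. Use Lemma~\ref{lem:select} with $\tau=\beta$ and with $\theta$ chosen so that $\theta\Lambda((\beta,\infty])=1/3$. Let $\psi$ be the probability that a report is made. Then $\bP\psi\ge1/12$. Also $\bQ\psi<\ee^{-\beta}\bP\psi$, because $v_t\le u_t$ and $q_t<\ee^{-\beta}p_t$ on the set of reports. This contradicts \eqref{eq:notest}, so $\Lambda((\beta,\infty])<1/3$.

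\paragraph{Reduction to one quantity.}
The function $h_t$ has the sign of $p_t-q_t$. Put
\[
D=\sum_t\int(p_t-q_t)h_t\ge0,\qquad V=\sum_t\int(p_t+q_t)h_t^2 .
\]
We drop the index $t$ in pointwise inequalities and write $g=\beta h$.

We have $|p-q|=(p+q)\tanh(|\ell|/2)$ and $|\ell|\ge b|h|$. Also $\tanh(y/2)\ge y/3$ for $y\in[0,1]$. Hence $(p-q)h\ge b(p+q)h^2/3$, and so
\begin{equation}\label{eq:V}
\sum_tP_th_t^2\le V\le3D/b .
\end{equation}

Next we claim that
\[
pg\le(p-q)+(p-q)g/b .
\]
If $\ell<-b$, the right-hand side is zero and the left-hand side is nonpositive. If $\ell\ge-b$, then $g\le\ell$, so $qg\le p-q$ by $\log y\le y-1$. The claim then follows from $pg=qg+(p-q)g$ and $b\le1$. Integrating it gives $\sum_tP_th_t\le D/b$.

It therefore suffices to bound $D/b$ by a universal constant.

\paragraph{The case $\beta\le1/16$.}
Here $b=\beta$. Put
\[
R=2+D+\sqrt{2V},\qquad z=\sum_tQ_th_t,\qquad F(y)=\max\{-1,\min\{y/R,1\}\}.
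\]
Consider the test $\psi=\frac12\big(1+F(\sum_th_t(x_t)-z)\big)$. Let $X_j\sim P_j$ and $X_j'\sim Q_j$ be independent, and let
\[
Z_t=\sum_{j<t}h_j(X_j)+\sum_{j>t}h_j(X_j')-z .
\]
Changing one step at a time from $Q_t$ to $P_t$, and using $\int(p_t-q_t)=0$, we obtain
\[
2(\bP\psi-\bQ\psi)=\sum_t\E\int(p_t-q_t)\big[F(Z_t+h_t)-F(Z_t)\big].
\]
Each integrand is nonnegative, and it equals $(p_t-q_t)h_t/R$ when $|Z_t|\le R-1$.

The mean of $Z_t$ is $\sum_{j<t}(P_j-Q_j)h_j-Q_th_t$, which lies in $[-1,D+1]$. Its variance is at most $V$. By Chebyshev's inequality, $|Z_t|\le R-1$ with probability at least $1/2$. Thus
\[
D\le4R\,\TV(\bP,\bQ)\le8\beta\big(2+D+\sqrt{2V}\big).
\]
Since $8\beta\le1/2$, this and \eqref{eq:V} give $D/\beta\le32+16\sqrt{6D/\beta}$. Hence $D/b\le1600$.

\paragraph{The case $\beta>1/16$.}
Let $s=1/(2+\beta)$, so that $s\le1/2$ and $1/33\le s\beta\le1$. Put $M_t=\int p_t^{1-s}q_t^s$. By \eqref{eq:quantile},
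\[
\prod_tM_t=\bP\exp\Big(-s\sum\nolimits_t\ell_t\Big)\ge\frac{11}{12\,\ee}.
\]
Therefore $\sum_t(1-M_t)\le-\sum_t\log M_t\le2$. We claim that, pointwise,
\begin{equation}\label{eq:pointwise}
(1-s)p+sq-p^{1-s}q^s\ge\frac{s}{200}\,(p-q)\,g .
\end{equation}
Integrating and summing \eqref{eq:pointwise} gives $s\beta D\le400$. Since $b>1/16$, we then have $D/b\le400\cdot33\cdot16$, as required.

If $p=0$, then \eqref{eq:pointwise} reads $sq\ge sqb/200$, which is true. Otherwise divide by $p$ and write $x=\ell$. The right-hand side becomes $s(1-\ee^{-x})g/200$. The left-hand side becomes $\omega(x)=1-s+s\ee^{-x}-\ee^{-sx}$, which satisfies $\omega(0)=0$ and $\omega'(x)=s(\ee^{-sx}-\ee^{-x})$. There are three ranges.
\begin{itemize}
\item Let $0\le x\le\beta$, so that $g=x$. On this interval $\omega'(x)\ge s\ee^{-1}(1-\ee^{-x/2})\ge\frac s{2\ee}(1-\ee^{-x})$. Integrating and using the concavity of $1-\ee^{-x}$ gives $\omega(x)\ge\frac s{4\ee}\,x(1-\ee^{-x})$.
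\item Let $\beta<x\le\infty$, so that $g=\beta$. As $\omega$ is increasing on $[0,\infty]$, we have $\omega(x)\ge\omega(\beta)\ge\frac{s\beta}{4\ee}(1-\ee^{-1/16})\ge s\beta/200$.
\item Let $x=-y<0$, so that $|g|\le\min\{y,1\}$. Here $-\omega'(x)\ge s(\ee^y-\ee^{y/2})\ge\frac s2(\ee^y-1)$. Hence $\omega(x)\ge\frac s2(\ee^y-1-y)\ge\frac s8(\ee^y-1)\min\{y,1\}$.
\end{itemize}
In each range \eqref{eq:pointwise} follows. \qed

\section{Proof of Lemma~\ref{lem:compare}}

If $\beta=0$, then $\bP=\bQ$ by Lemma~\ref{lem:scale}, and $\dpool(\veps)=0$. If $\beta=\infty$, the test $\psi_*$ shows that $\delta_1(\veps)\ge1/12$. The claim holds in both cases, so let $0<\beta<\infty$.

Let $\Lambda_+$ and $\Lambda_-$ be the restrictions of $\Lambda$ to $(\beta,\infty]$ and $(-\infty,\beta]$. For integers $i,j\ge0$, define
\[
I_{i,j}=\int\phi_\veps\big(x+(i+1)\beta\big)\,\Lambda_+^{*j}({\rm d}x),
\]
where $*$ denotes convolution and $\Lambda_+^{*0}$ is the unit mass at zero. We bound $\dpool$ from above and $\delta_{i+j+1}$ from below in terms of these integrals.

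\paragraph{Upper bound for the pooled profile.}
Draw a uniform index $t$, and release it together with a score of step $t$. This pair has PLD $\Lambda/T$, and $(\bar P,\bar Q)$ is a post-processing of it. Write $\mu_n=(\Lambda_-/T)^{*n}$. The binomial expansion and $\binom TjT^{-j}\le1/j!$ give
\begin{equation}\label{eq:expand}
\dpool(\veps)\le\int\phi_\veps\dd(\Lambda/T)^{*T}
\le\sum_{j=0}^T\frac1{j!}\iint\phi_\veps(x+y)\,\mu_{T-j}({\rm d}y)\,\Lambda_+^{*j}({\rm d}x).
\end{equation}

For $\xi\ge0$ and $|h|\le1$ we have $\ee^{\xi h}\le1+\xi h+\ee^\xi h^2$. Moreover $\ell_t/\beta\le h_t$ wherever $\ell_t\le\beta$. By Lemma~\ref{lem:scale},
\[
\frac1T\int\ee^{\xi y/\beta}\,\Lambda_-({\rm d}y)\le\frac1T\sum_tP_t\ee^{\xi h_t}\le1+\frac{2A\ee^\xi}{T}.
\]
Thus $\int\ee^{\xi y/\beta}\mu_n({\rm d}y)\le\exp(2A\ee^\xi)$ for all $n\le T$. For an integer $i\ge1$, Markov's inequality with $\ee^\xi=i$ yields
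\[
\mu_n\big((i\beta,\infty)\big)\le\ee^{2Ai}\,i^{-i}\le\ee^{2Ai}/i!\,.
\]

Split the inner integral in \eqref{eq:expand} over the set $y\le\beta$, which has mass at most one, and the sets $i\beta<y\le(i+1)\beta$ for $i\ge1$. Since $\phi_\veps$ is nonnegative and nondecreasing,
\begin{equation}\label{eq:upper}
\dpool(\veps)\le\sum_{i,j\ge0}\frac{\ee^{2Ai}}{i!\,j!}\,I_{i,j}.
\end{equation}

\paragraph{Lower bound for independent runs.}
Take $i+j+1$ runs. To each of the first $j$, apply Lemma~\ref{lem:select} with $\tau=\beta$ and $\theta=1$, which Lemma~\ref{lem:scale} permits. To each of the other $i+1$, apply the randomized test $\psi_*$. If all $j$ reports are made and all tests accept, output the reports $(t_1,x_1),\dots,(t_j,x_j)$. Otherwise output a failure symbol.

Under the two hypotheses, the successful outputs have sub-densities
\[
12^{-i-1}\prod_{r=1}^ju_{t_r}p_{t_r}(x_r)\qquad\text{and}\qquad
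12^{-i-1}\ee^{-(i+1)\beta}\prod_{r=1}^jv_{t_r}q_{t_r}(x_r).
\]
Since $u_t\ge v_t$, the privacy loss of such an output is at least $(i+1)\beta+\sum_r\ell_{t_r}(x_r)$. Since $u_t\ge1/4$, the data processing inequality gives
\begin{equation}\label{eq:lower}
\delta_{i+j+1}(\veps)\ge12^{-i-1}\,4^{-j}\,I_{i,j}.
\end{equation}

Substituting \eqref{eq:lower} into \eqref{eq:upper}, we obtain
\[
\dpool(\veps)\le12\sum_{i,j\ge0}\frac{(12\ee^{2A})^i\,4^j}{i!\,j!}\,\delta_{i+j+1}(\veps).
\]
Collecting the terms with $i+j=k$ proves the lemma with $\lambda=4+12\ee^{2A}$. \qed

\section{Proof of Lemma~\ref{lem:amplify}}

Let $d=H_\alpha(P\|Q)$, which we may assume to be positive. Put $S=\{p>\alpha q\}$, $x=P(S)$ and $y=Q(S)$. Then $y\le\alpha y=x-d$.

\paragraph{Three copies.}
Suppose that $d\le1/20$. We show that $H_\alpha(P^3\|Q^3)\ge6d/5$. Consider a test that depends only on which of three observations fall in $S$. Let $F(r)$ be its acceptance probability when $S$ has probability $r$. If $F(0)=0$ and $F(r)/r$ is nondecreasing on $(0,x]$, then $\alpha F(y)\le F(\alpha y)$. In that case
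\[
H_\alpha(P^3\|Q^3)\ge F(x)-F(x-d)\ge d\min_{[x-d,\,x]}F' .
\]
We choose the test according to $x$.
\begin{itemize}
\item If $x\le1/3$, accept when at least two observations fall in $S$, and with probability $5/12$ when exactly one does. Then $F(r)=(5r+2r^2-3r^3)/4$. On $(0,1/3]$, the ratio $F(r)/r$ is increasing and $F'\ge5/4$.
\item If $1/3<x\le2/3$, accept when at least two fall in $S$. Then $F(r)=3r^2-2r^3$, and $F(r)/r$ is increasing on $(0,3/4]$. On $[17/60,2/3]$ we have $F'(r)=6r(1-r)\ge6/5$.
\item If $x>2/3$, accept when the first two fall in $S$. Then $F(r)=r^2$, and $F'\ge2(x-d)\ge6/5$ on $[x-d,x]$.
\end{itemize}
Taking more copies never decreases $H_\alpha$. By iteration, $3^j$ copies of any pair have divergence at least $\min\{(6/5)^jd,\,1/20\}$.

\paragraph{Many copies.}
Suppose that $d\ge1/20$. Take $n$ observations, and accept when the fraction that falls in $S$ is at least $x-1/40$. This threshold is at least $y+1/40$. By Chebyshev's inequality, the test rejects with probability at most $400/n$ under $P^n$. Under $Q^n$ it accepts with probability at most $1600y/n\le1600/(\alpha n)$. Hence $H_\alpha(P^n\|Q^n)\ge1-2000/n$, which equals $31/32$ for $n=64000$.

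To finish, choose $j$ with $(6/5)^j\ge C$ and take $m=64000\cdot3^j$. After $3^j$ copies, the divergence is at least $Cd$ or at least $1/20$. In the second case, $m$ copies have divergence at least $31/32$. \qed

\section{Proof of Lemma~\ref{lem:overlap}}

For $0<s<1$, write $M_s(P,Q)=\int p^{1-s}q^s$. This quantity is multiplicative over products and jointly concave in $(P,Q)$. By the inequality of arithmetic and geometric means,
\[
M_s(\bP,\bQ)\le\Big(\frac1T\sum_tM_s(P_t,Q_t)\Big)^T\le M_s(\bar P^T,\bar Q^T)=:\bar M_s .
\]
Using $\min\{u,v\}\le u^{1-s}v^s$, we get for $k\ge2$ and $\veps\ge0$ that
\begin{equation}\label{eq:chernoff}
1-\delta_k(\veps)\le\ee^{s\veps}\bar M_s^{\,k}\le\big(\ee^{s\veps/2}\bar M_s\big)^k .
\end{equation}

If $w=1$, there is nothing to prove. If $w=0$, then $\bar P^T$ and $\bar Q^T$ are mutually singular, so $\bar M_s=0$ and \eqref{eq:chernoff} gives the claim.

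Let $0<w<1$, and let $S$ be the event that the density of $\bar P^T$ exceeds $\ee^\veps$ times that of $\bar Q^T$. Then $w=\bar P^T(S^c)+\ee^\veps\bar Q^T(S)$. H\"older's inequality on $S$ and on $S^c$ gives
\[
\bar M_s\le(w\ee^{-\veps})^s+w^{1-s}.
\]
Put $B=\log(1/w)$ and $s=B/(2B+\veps)$, so that $s(B+\veps/2)=B/2$. Then
\[
\ee^{s\veps/2}\bar M_s\le\ee^{-s(B+\veps/2)}+w\,\ee^{s(B+\veps/2)}=2\sqrt w ,
\]
and the claim follows from \eqref{eq:chernoff}. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{The Poisson tail.}
Use the run of Section~\ref{sec:rr}, and let $\veps=(k-\frac12)\veps_0$ with $k\ge1$. Then $\delta_n(\veps)=0$ for $n<k$, so $\E\,\delta_N(\veps)\le\Pr(N\ge k)$. On the other hand, \eqref{eq:wk} gives
\[
\dpool(\veps)\ge(1-\ee^{-\veps_0/2})\sum_{n=k}^Tw_n .
\]
As $\veps_0\to\infty$, the right-hand side tends to $\Pr(\mathrm{Bin}(T,1/T)\ge k)$. Letting $T\to\infty$ gives $\Pr(\Poi(1)\ge k)\le\Pr(N\ge k)$.

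\paragraph{The shift.}
Let $T=2n$, and let the scores lie in $\{1,2,3,4\}$. We write distributions as probability vectors. For $t\le n$, take
\[
P_t=(1,0,0,0),\qquad Q_t=(\tfrac12,\tfrac12,0,0),
\]
and for $t>n$, take
\[
P_t=(0,0,\tfrac12,\tfrac12),\qquad Q_t=(0,0,1,0).
\]
Only one sequence of scores is possible under both $\bP$ and $\bQ$, and it has probability $2^{-n}$ under each. Hence $1-\delta_1(0)=2^{-n}$.

The pooled pair is $\bar P=(\frac12,0,\frac14,\frac14)$ and $\bar Q=(\frac14,\frac14,\frac12,0)$. The sequences possible under both hypotheses consist of ones and threes. Summing over the number $i$ of ones, we find
\[
1-\dpool(0)=\sum_{i=0}^{2n}\binom{2n}i4^{-n}\,2^{-\max\{i,\,2n-i\}}
\le3\cdot2^{-n}\binom{2n}n4^{-n}\le\frac{3\cdot2^{-n}}{\sqrt{\pi n}} .
\]
By \eqref{eq:main}, the left-hand side is at least $\E[1-\delta_N(0)]\ge2^{-n}\Pr(N\le1)$. Letting $n\to\infty$ gives $\Pr(N\le1)=0$. \qed

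\section{Proof of Lemma~\ref{lem:renyi}}

Put $\eta_t=(\gamma-1)D_\gamma(P_t\|Q_t)\ge0$, so that $\sum_t\eta_t=(\gamma-1)D_\gamma(\bP\|\bQ)$. The integral $\int p^\gamma q^{1-\gamma}$ is jointly convex in $(p,q)$. Hence
\begin{equation}\label{eq:renyi}
(\gamma-1)D_\gamma(\bar P^T\|\bar Q^T)\le T\log\Big(\frac1T\sum_t\ee^{\eta_t}\Big)\le\sum_t(\ee^{\eta_t}-1).
\end{equation}

For (a), use $\ee^{\eta_t}-1\le\eta_t(\ee^\eta-1)/\eta$. To see that the factor is the best possible, take the run of Section~\ref{sec:rr} with $\veps_0$ chosen so that $\eta_1=\eta$. The first inequality in \eqref{eq:renyi} is then an equality, and the middle term tends to $\ee^\eta-1$ as $T\to\infty$.

For (b), choose $\gamma$ with $(\gamma-1)\veps=\log K$. Since $D_\gamma(\bP\|\bQ)\le\veps$, we have $\sum_t\eta_t\le\log K$. The right-hand side of \eqref{eq:renyi} is thus at most $\ee^{\sum_t\eta_t}-1\le K-1$. Let $\bar\ell$ be the privacy loss of the pooled composition. By Markov's inequality,
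\[
\dpool(K\veps)\le\bar P^T(\bar\ell>K\veps)\le\ee^{-(\gamma-1)K\veps}\,\ee^{K-1}=\ee^{K-1}K^{-K}.\tag*{\qed}
\]

\end{document}
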